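# Tight Lower Bounds on Exact Convex Encodings of Exponential Templates for Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the size of the convex programs that synthesize exponential upper bounds on assertion violation probabilities. The complete algorithm of Wang et al. (PLDI 2021) removes a universal quantifier over a polyhedron by visiting its vertices. For $k$ probabilistic forks and $N$ vertices it writes $kN$ exponentials, and $N$ can be exponential in the program size. We ask whether auxiliary variables can avoid this, as they do for linear templates in Farkas' lemma. We count only exponentials. All convex semialgebraic constraints, including semidefinite constraints of any size, are free.

For a transition with $k\ge2$ forks, independent coefficients and no sampling variables, we prove three results. (i) Over every line-free polyhedron, the least number of constraints $\exp(\text{affine})\le\text{affine}$ in an exact encoding is exactly $kN$. (ii) Over every 0/1 polytope, $kN$ remains necessary with general exponential cones, even if completeness is required only near one tight constant template. (iii) The 0/1 hypothesis in (ii) cannot be dropped: for two forks over an $N$-gon inscribed in a circle, $O(\log N)$ cones achieve this local completeness. The lower bounds are unconditional. They do not exclude efficient approximation.

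## 1 Introduction

***Assertion Violation Bounds.*** A basic task in the verification of probabilistic programs is to bound the probability that an assertion fails. A standard method fixes a template with unknown coefficients and asks that its expected value never increase along a transition [2, 3]. This condition is universally quantified over program states, and the quantifier must be removed before a solver is called.

***Linear Templates.*** For linear templates and polyhedral invariants, Farkas' lemma removes the quantifier using one auxiliary variable per inequality of the polyhedron. The result is exact and has polynomial size, however many vertices the polyhedron has.

***Exponential Templates.*** Wang, Sun, Fu, Chatterjee and Goharshady [1] showed that exponential templates can give far better bounds. Their algorithm ExpLinSyn reduces synthesis exactly to convex optimization by instantiating each constraint at every vertex. They note that this may blow up, and list the resulting trade-off between completeness and polynomial time as a limitation. An analogue of Farkas' lemma for sums of exponentials would remove the trade-off. We show that no such analogue can be built from exponential cones and convex semialgebraic constraints.

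***Our Contributions.*** We first prove that each vertex needs $k$ exponentials (Section 4). We then study when vertices can share them. Consider a transition with $k\ge2$ forks, independent coefficients and no sampling variables, over a polyhedron with $N$ vertices.

- In Section 5.1, we prove that for **every** line-free polyhedron, an exact encoding by constraints $\exp(\text{affine})\le\text{affine}$ needs $kN$ of them. The elimination step of ExpLinSyn cannot be improved by even one exponential in this format.
- In Section 5.2, we prove the same count for 0/1 polytopes when exponential cones are allowed. It holds even for sound encodings that are complete only locally.
- In Section 5.3, we apply this to one loop with a fair coin, an interval invariant and $3n+2$ variables. An encoding that receives the input through its affine objective and always returns the optimal exponent needs $2^{n+1}$ exponential cones.
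- In Section 6, we construct sound and locally complete encodings with $O(\log N)$ cones for two forks over inscribed polygons.

***Novelty.*** The closest earlier result is the coNP-hardness of robust geometric programming [7]. Our bounds differ in three ways: (a) they are exact and need no complexity assumption; (b) they apply to two forks over a box, where a given template can be checked at just $2n$ points; (c) they hold with unlimited semidefinite constraints, so they do not follow from known lower bounds on extended formulations of polytopes.

***Limitations.*** (a) We do not rule out approximate encodings, or algorithms that generate constraints on demand. (b) In a particular program the coefficients of different forks may be tied, which can lower the count. Section 5.3 shows that the full count does occur. (c) The construction of Section 6 is only locally complete, and it saves exponentials rather than total size. We do not determine the number of exponential cones needed for exact encodings over arbitrary polyhedra.

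## 2 Preliminaries

***Probabilistic Transition Systems.*** We follow [1]. An affine probabilistic transition system (PTS) has real variables and finitely many locations, including $\ell_t$ (termination) and $\ell_f$ (violation). A transition has a source, a polyhedral guard and a list of *forks*. Each fork has a probability, a destination and an affine update, which may use sampled values. The guards at a location partition the valuations, so they may contain strict inequalities. An affine invariant assigns to each location a polyhedron containing its reachable valuations.

***Canonical Constraints.*** An exponential template is $\theta(\ell,v)=\exp(a_\ell\cdot v+b_\ell)$, with $\theta=0$ at $\ell_t$ and $\theta=1$ at $\ell_f$. If its expectation never increases along a transition, its initial value bounds the violation probability from above [1].

Take a transition without sampling variables, and let $k$ be the number of its forks that do not lead to $\ell_t$. Its condition reads
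$$\forall v\in\Psi.\quad \sum_{j=1}^k p_j\exp(\alpha_j\cdot v+\beta_j)\le 1,$$
where $\Psi\subseteq\mathbb R^n$ is the closure of the intersection of guard and invariant. Put $A_j(v)=\alpha_j\cdot v+\beta_j+\ln p_j$. The valid coefficients form the closed convex set
$$K=K(\Psi)=\{A:\mathbb R^n\to\mathbb R^k\text{ affine}\mid A(\Psi)\subseteq E\},\qquad E=\Big\{u\in\mathbb R^k\ \Big|\ \sum_j e^{u_j}\le1\Big\}.$$
We treat the coefficients of $A$ as independent. They are independent, for example, when the forks keep the valuation and lead to distinct non-terminal locations other than the source.

Every $A\in K$ is constant along any line in $\Psi$, so lines can be factored out. We assume that $\Psi$ is nonempty and line-free. We write $X$ for its vertex set and $N=|X|$.

**Proposition 1** ([1, Proposition 1]). *We have $A\in K$ if and only if $A(x)\in E$ for all $x\in X$ and every $\alpha_j$ is nonpositive on the recession cone of $\Psi$.*

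***The Exponential Cone.*** This is the closed convex cone
$$\mathcal C=\{z\in\mathbb R^3\mid z^{(2)}>0,\ z^{(2)}e^{z^{(1)}/z^{(2)}}\le z^{(3)}\}\ \cup\ \{z\mid z^{(2)}=0,\ z^{(1)}\le0\le z^{(3)}\}.$$
Its dual is $\mathcal C^*=\{Y\mid Y\cdot z\ge0\text{ for all }z\in\mathcal C\}$.

***Encodings.*** An *encoding* consists of a convex semialgebraic set $S\subseteq\mathbb R^d$, affine maps $\lambda_1,\dots,\lambda_r:\mathbb R^d\to\mathbb R^3$, and an affine map $\pi$ from $\mathbb R^d$ to the space of coefficients. Its feasible set is
$$L=\{\xi\in S\mid \lambda_c(\xi)\in\mathcal C\text{ for }c=1,\dots,r\}.$$
It *accepts* the closure of $\pi(L)$, and its *cost* is $r$. Neither $d$ nor the description of $S$ is restricted, and arbitrary real constants are allowed. An encoding is

- *plain* if each $\lambda_c$ has middle coordinate $1$, so that each cone states $\exp(\text{affine})\le\text{affine}$;
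- *sound* if it accepts only members of $K$;
- *exact* if it accepts precisely $K$;
- *complete near* $\bar u\in\partial E$ if it accepts $K\cap U$ for some open neighbourhood $U$ of the constant map $\bar u$.

Plain encodings include geometric programs in convex form. General encodings also include relative entropy programs. When $\sum_jp_j=1$, the trivial template, equal to $1$ outside $\ell_t$, corresponds to $\bar u=(\ln p_j)_j$.

Proposition 1 gives an exact plain encoding of cost $kN$. It imposes $e^{A_j(x)}\le z_{xj}$ and $\sum_jz_{xj}\le1$ for each vertex $x$, together with the linear recession conditions. Our question is whether a smaller cost is possible.

## 3 Illustration and Motivating Examples

### 3.1 A Walk with an Unknown Step

The following program $\Pi_n$ draws a step vector once and then repeatedly adds it to one of two positions.

```
input y, y' in R^(n+1)
x := uniform sample from {0,1}^n
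while (y, y') != (0, 0):
    if prob(0.5):  y  := y  + (1, x)
    else:          y' := y' + (1, x)
assert(false)
```

The loop invariant is $x\in[0,1]^n$. For the template $\exp(\gamma\cdot x+a\cdot y+a'\cdot y'+b)$, the loop body requires
$$\forall x\in[0,1]^n.\quad \tfrac12e^{a\cdot(1,x)}+\tfrac12e^{a'\cdot(1,x)}\le1. \tag{1}$$

ExpLinSyn writes $2^{n+1}$ exponentials for (1), which looks wasteful for two reasons. First, for fixed $a,a'$ the two exponents map the cube onto a polygon with at most $2n$ vertices. These can be found by sorting, and only they need checking. Second, every term at a vertex is a monomial in the $2n+2$ numbers $e^{a_i},e^{a'_i}$. So $2n+2$ exponentials would suffice if $S$ could be nonconvex. Nevertheless, we will see that convex encodings need all $2^{n+1}$.

### 3.2 Sharing an Exponential

Convexity does permit some sharing. If $z\ge e^{w/2}$ and $a-w<1$, then
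$$e^a\le \frac{z^2}{1-a+w},$$
with equality when $a=w$ and $z=e^{w/2}$. The right side is convex and semialgebraic in $(z,a,w)$. One exponential can therefore soundly bound the terms of many vertices, and the solver chooses, through $w$, where the bound is exact. Section 6 exploits this.

Sharing breaks down when two vertices are tight at different points of $\partial E$. On a cube, we can make a vertex $\sigma$ and the whole opposite facet tight at two nearby points. We can repeat this at a much smaller scale inside the facet containing $\sigma$, and so on. After $n$ scales, $\sigma$ has been separated from all other vertices at once. This is the idea of Section 5.2.

## 4 A Duality Approach to Counting Exponentials

### 4.1 Convex and Semialgebraic Tools

**Fact 1** (Lagrange duality [18, §8.3]). *Let $S$ be convex, $\lambda$ affine and $C$ a convex cone, with $\lambda(\xi)\in\operatorname{int}C$ for some $\xi\in S$. If an affine function $g$ is nonnegative on $\{\xi\in S\mid\lambda(\xi)\in C\}$, then some $Y\in C^*$ satisfies $g(\xi)\ge Y\cdot\lambda(\xi)$ for all $\xi\in S$.*

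**Fact 2** ([19, Chapter 2]). *A set defined from semialgebraic sets by a first-order formula is semialgebraic. Every semialgebraic set is a finite union of smooth submanifolds. If it has empty interior, a nonzero polynomial vanishes on it.*

We also use two properties of a vector $Y\in\mathcal C^*$.

- **(E1)** If $z\in\mathcal C$, $z^{(2)}=0$ and $Y\cdot z=0$, then $Y^{(1)}z^{(1)}=Y^{(3)}z^{(3)}=0$. Indeed, $Y^{(1)}\le0\le Y^{(3)}$, so both products are nonnegative.
- **(E2)** If $Y\ne0$, at most one $z\in\mathcal C$ with $z^{(2)}=1$ is orthogonal to $Y$. Indeed, by strict convexity of $\exp$, the midpoint of two such points would be interior to $\mathcal C$.

### 4.2 Tests and Splittings

***The Test Curve.*** Fix $k\ge2$ and $\bar u\in\partial E$. Let $e_1(t)=t$ and $e_{i+1}=\exp(e_i)$. For $j<k$, define
$$u_j(t)=\bar u_j+e_{2j-1}(0)-e_{2j-1}(t),\qquad q_j(t)=e^{u_j(t)}.$$
The function $q_k=1-\sum_{j<k}q_j$ has positive derivative, is positive at $0$, and tends to $-\infty$ as $t\to-\infty$. It therefore has a unique zero $t_*<0$. On $T=(t_*,\infty)$, put $u_k=\ln q_k$.

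Then $u(t)\in\partial E$ and $u(0)=\bar u$. As $t\to\infty$, the coordinate $u_k$ increases to $0$ and the others decrease to $-\infty$. The iterated exponentials serve only to exclude algebraic relations.

**Lemma 1** (Proof in Appendix A). *No nonzero real polynomial vanishes at $(q_1,\dots,q_{k-1},u_1,\dots,u_k)(t)$ for uncountably many $t\in T$.*

***Tests.*** Let $h_t(w)=q(t)\cdot(u(t)-w)$. Summing the inequalities $e^{w_j}\ge q_j(t)(1+w_j-u_j(t))$ shows that $h_t\ge0$ on $E$. For $A\in K$, we obtain a nonnegative function $f_A(x,t)=h_t(A(x))$ on $X\times T$.

***Multipliers.*** Fix a sound encoding with $L\neq\emptyset$. Suppose that $\lambda_c(L)$ misses $\operatorname{int}\mathcal C$. By separation, it lies in the intersection of $\mathcal C$ with a plane through $0$. This intersection is polyhedral, so we can replace cone $c$ by linear constraints in $S$ without changing $L$.

For lower bounds we may therefore assume that every $\lambda_c(L)$ meets $\operatorname{int}\mathcal C$. By averaging, one point of $L$ does so for all $c$. For each $(x,t)\in X\times T$, Fact 1 now gives vectors $Y_c(x,t)\in\mathcal C^*$ such that
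$$R_\xi(x,t):=f_{\pi(\xi)}(x,t)-\sum_{c=1}^rY_c(x,t)\cdot\lambda_c(\xi)\ \ge0\qquad\text{for all }\xi\in S.$$
Here $f_{\pi(\xi)}$ is given by the same formula even if $\pi(\xi)\notin K$. We fix such vectors. No regularity in $t$ is needed.

***Splittings.*** Define the following sets of nonnegative functions on $X\times T$:
$$P_0=\operatorname{cl}\{R_\xi\mid\xi\in S\},\qquad P_c=\operatorname{cl}\{Y_c(\cdot,\cdot)\cdot\lambda_c(\xi)\mid\xi\in L\}.$$
They lie in one finite-dimensional space, and $P_0$ is semialgebraic. A *splitting* of $A$ is a decomposition $f_A=F_0+\dots+F_r$ with $F_c\in P_c$ for every $c$.

For $I\subseteq T$, we call a cone $c\ge1$ *$I$-full at $x$* if the vectors $Y_c(x,t)$ with $t\in I$ span $\mathbb R^3$.

**Lemma 2** (Proof in Appendix A).

1. *If $A^i\to A$ and $F^i$ is a splitting of $A^i$, then a subsequence of $(F^i)$ converges to a splitting of $A$. Every accepted map has a splitting.*
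2. *Let $F$ be a splitting of $A$, and let $c$ be $I$-full at some vertex. Then $F_c=Y_c\cdot z_c$ for a unique vector $z_c$. We have $z_c\in\mathcal C$, and $z_c^{(2)}=1$ if the encoding is plain.*
3. *In the setting of 2, if $A(x)=u(t)$, then $Y_c(x,t)\cdot z_c=0$.*

### 4.3 The Cost of One Vertex

**Lemma 3** (Proof in Appendix A). *Let $\sigma\in X$, $I\subseteq T$ and $J\subseteq\{1,\dots,r\}$. Suppose that for uncountably many $s\in I$, the constant map $u(s)$ has a splitting with $F_c=0$ for every $c\notin J$ that is $I$-full at $\sigma$. Then $|J|\ge k$.*

*Proof Sketch.* Cones that are not full at $\sigma$ behave there like polyhedral cones. The optimality conditions for the cones in $J$ are semialgebraic, because the logarithm has a rational derivative. By Lemma 1, they can therefore be satisfied on an open set of pairs $(q,u)$, with the relation $q_j=e^{u_j}$ forgotten. They express $\omega=\sum_jq_j\,du_j$ as a combination of at most $|J|$ exact forms. Since $\omega\wedge(d\omega)^{k-1}\neq0$, at least $k$ forms are needed. ∎

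## 5 Optimality of Vertex Enumeration

Both proofs choose a set $I$ of tests that minimizes the integer
$$D(I)=\sum_{c,x}\dim\operatorname{span}\{Y_c(x,t)\mid t\in I\}$$
within a suitable family of sets. Any subset of $I$ in that family then has the same spans as $I$.

### 5.1 Plain Encodings over Arbitrary Polyhedra

**Lemma 4** (Proof in Appendix B). *Let $\sigma\ne\tau$ be vertices of $\Psi$, and let $s\in T$. For all sufficiently large $t$, some $A\in K$ has $A(\tau)=u(s)$ and $A(\sigma)=u(t)$.*

**Theorem 1.** *Let $k\ge2$, and let $\Psi$ be a nonempty line-free polyhedron with $N$ vertices. The least cost of an exact plain encoding of $K(\Psi)$ is $kN$.*

*Proof.* The upper bound was given in Section 2. For the lower bound, take any $\bar u\in\partial E$. Choose $I$ minimizing $D$ among the subsets of $T$ all of whose tails $I\cap(m,\infty)$ are uncountable. Each tail of $I$ has the same spans as $I$.

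Every constant map $u(s)$ is accepted. Apply Lemma 3 with $J$ the set of all cones that are $I$-full at $\sigma$. It shows that at least $k$ cones are $I$-full at each vertex. It remains to prove that no cone $c$ is $I$-full at two vertices $\sigma\ne\tau$.

Suppose otherwise, and pick $s\in I$ with $Y_c(\tau,s)\ne0$. For each large $t$, take a splitting of the map from Lemma 4. By Lemma 2, it gives $z\in\mathcal C$ with $z^{(2)}=1$ that is orthogonal to both $Y_c(\tau,s)$ and $Y_c(\sigma,t)$. By (E2) applied to $Y_c(\tau,s)$, this $z$ does not depend on $t$. Hence the vectors $Y_c(\sigma,t)$ lie in the plane $z^\perp$ on a tail of $I$. This contradicts fullness at $\sigma$. ∎

### 5.2 General Encodings over 0/1 Polytopes

A general encoding can escape this argument by setting $z_c=0$ whenever two vertices compete for cone $c$. We show that over a 0/1 polytope, all the cones that a vertex shares can be forced to vanish simultaneously.

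**Theorem 2.** *Let $k\ge2$, and let $\Psi$ be the convex hull of a set $X\subseteq\{0,1\}^n$ of size $N\ge1$. Every sound encoding of $K(\Psi)$ that is complete near some $\bar u\in\partial E$ has cost at least $kN$. In particular, the least cost of an exact encoding is $kN$.*

*Proof.* Let $U$ be an open neighbourhood of the constant map $\bar u$ such that $K\cap U$ is accepted.

***Step 1 (Choosing generic tests).*** The constant map $u(t)$ lies in $U$ for all $t$ in an interval around $0$. Choose $I$ minimizing $D$ among the uncountable subsets of this interval, and write "full" for "$I$-full". Minimality gives:

**(G)** If $c$ is full at $x$ and $z\ne0$, then $Y_c(x,t)\cdot z=0$ for only countably many $t\in I$.

Fix $\sigma\in X$. Call $s\in I$ *good* if

- every neighbourhood of $s$ contains uncountably many points of $I$, and
- $Y_c^{(1)}(\sigma,s)$ and $Y_c^{(3)}(\sigma,s)$ are nonzero for every $c$ that is full at $\sigma$.

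The first condition excludes only countably many points of any set of reals. By (G), so does the second. Fix a good $s$.

***Step 2 (Pinning the cones).*** Let $c$ be full at $\sigma$. By (E1), a vector of $\mathcal C$ orthogonal to $Y_c(\sigma,s)$ is zero or has positive middle coordinate. By (E2), all such vectors are multiples of one vector $\zeta_c\neq0$.

By (G) and the goodness of $s$, we can choose $t_i\in I$ with $t_i\to s$ such that
$$Y_c(x,t_i)\cdot\zeta_c\ne0\quad\text{whenever $c$ is full at both $\sigma$ and $x$.} \tag{2}$$

***Step 3 (Switching off shared cones).*** Let $Q_m=\{x\in X\mid x_j=\sigma_j\text{ for all }j>m\}$, so that $Q_0=\{\sigma\}$ and $Q_n=X$. We prove the following by induction on $m$.

> Every $A\in K\cap U$ that equals $u(s)$ on $Q_m$ has a splitting with $F_c=0$ for each $c$ that is full at $\sigma$ and at another vertex of $Q_m$.

For $m=0$, this is Lemma 2(1). Let $m\ge1$, and take such an $A$. Put $d_j(v)=v_j$ if $\sigma_j=0$, and $d_j(v)=1-v_j$ otherwise. With $\varepsilon_i=\|u(t_i)-u(s)\|_\infty$, define the affine maps
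$$A^i(v)=A(v)+d_m(v)\big(u(t_i)-u(s)\big)-\varepsilon_i\sum_{j>m}d_j(v)\,(1,\dots,1).$$
The map $A^i$ equals $u(s)$ on $Q_{m-1}$ and equals $u(t_i)$ on $Q_m\setminus Q_{m-1}$. At every other vertex it is coordinatewise at most $A$. Thus $A^i\in K$. Moreover $A^i\to A$, so $A^i\in U$ for large $i$. Let $F^i$ be the splitting of $A^i$ given by the induction hypothesis.

Suppose that $c$ is full at $\sigma$ and at some $x\in Q_m\setminus\{\sigma\}$. If $x\in Q_{m-1}$, then $F_c^i=0$ by the hypothesis. Otherwise, write $F_c^i=Y_c\cdot z$ as in Lemma 2. Since $A^i(\sigma)=u(s)$, the vector $z$ is a multiple of $\zeta_c$. Since $A^i(x)=u(t_i)$, it is orthogonal to $Y_c(x,t_i)$. By (2), $z=0$.

So $F^i_c=0$ in both cases. A subsequential limit of $(F^i)$ is the required splitting of $A$.

***Step 4 (Counting).*** Let $J_\sigma$ be the set of cones that are full at $\sigma$ and at no other vertex. Apply Step 3 with $m=n$ to the constant map $u(s)$, for each good $s$. This verifies the hypothesis of Lemma 3 for $J_\sigma$, so $|J_\sigma|\ge k$. The $N$ sets $J_\sigma$ are disjoint, and hence $r\ge kN$. ∎

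**Remark 1.** Cost is unchanged by invertible affine changes of the program variables. Theorem 2 therefore gives $k2^n$ for every product of $n$ bounded nondegenerate intervals.

### 5.3 A Lower Bound for a Whole Program

In ExpLinSyn, the initial valuation enters only through the objective, whose logarithm is affine in it. We show that any reduction with this property blows up on $\Pi_n$, even if it preserves only the optimal values.

**Corollary 1.** *Let $\kappa(v)\in[-\infty,0]$ be the logarithm of the infimum of the bounds certified by exponential templates for $\Pi_n$ on input $v=(y,y')$. The invariant is $x\in[0,1]^n$ at the loop and is trivial initially. Let $L$ be the feasible set of an encoding. Suppose that affine maps $\pi,\pi_0$ satisfy*
$$\inf_{\xi\in L}\big(\pi(\xi)\cdot v+\pi_0(\xi)\big)=\kappa(v)\qquad\text{for all }v\in\mathbb R^{2n+2}.$$
*Then the encoding has at least $2^{n+1}$ exponential cones.*

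*Proof.* The PTS has an initial location and a loop location. We split the loop guard into $4n+4$ polyhedra by the position and sign of the first nonzero coordinate. Each resulting transition gives constraint (1). Its solution set $K_n$ is a translate of $K([0,1]^n)$ with $k=2$.

The exit transition requires $\gamma\cdot x+b\ge0$ on the cube. The initial transition requires the initial value to be at least $\mathbb E[e^{\gamma\cdot x+b}]\,e^{a\cdot y+a'\cdot y'}$. Thus $\gamma=0$, $b=0$ is optimal, and $\kappa(v)=\inf_{(a,a')\in K_n}(a,a')\cdot v$.

Replace $v$ by $sv$ in the hypothesis, divide by $s$ and let $s\to\infty$. This gives $\pi(\xi)\cdot v\ge\kappa(v)$ for every $\xi\in L$. Taking $v=0$ gives $\pi_0\ge0$ on $L$. Together these imply $\inf_{\xi\in L}\pi(\xi)\cdot v=\kappa(v)$ for all $v$. By separation, the closure of $\pi(L)$ is $K_n$, and Theorem 2 applies. ∎

## 6 A Succinct Local Encoding for Inscribed Polygons

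We now show that Theorem 2 does not extend to all polytopes. Let $k=2$, let $X$ consist of $N\ge4$ points on the unit circle, and fix $\bar u\in\partial E$. For an affine map $A$, put
$$\rho(A)=\max_j\|\alpha_j\|_2,\qquad \delta_A(x)=1-e^{A_1(x)}-e^{A_2(x)}.$$

**Lemma 5** (Proof in Appendix C). *There are $\eta>0$ and a neighbourhood $U$ of the constant map $\bar u$ such that every $A\in K\cap U$ has at most four vertices with $\delta_A(x)<\eta\rho(A)^2$.*

We call these vertices *critical* for $A$.

**Theorem 3.** *For $k=2$, a polygon with $N\ge4$ vertices on a circle, and any $\bar u\in\partial E$, there is a sound encoding of cost at most $8\lceil43\ln N\rceil$ that is complete near $\bar u$.*

*Proof.* We may assume that the circle is the unit circle. Shrink $U$ so that $\rho\le\frac12$ on it, and fix an integer $M\ge\max(2,8/\eta)$.

***Step 1 (A convex surrogate).*** For $z\ge0$ and $|d|\le1$, let $\varphi(z,d)=z^{M+1}/(1-d/M)^M$. This is the perspective of $z^{M+1}$ composed with an affine map, so it is convex. We have $y\le-\ln(1-y)\le y+y^2$ for $|y|\le\frac12$, and $e^y\le1+2y$ on $[0,1]$. Therefore
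$$e^{w+d}\ \le\ \varphi\big(e^{w/(M+1)},d\big)\ \le\ e^{w+d}(1+2d^2/M). \tag{3}$$

***Step 2 (Sharing by colour).*** For a colouring $\chi:X\to\{1,2,3,4\}$, introduce variables $w_{ij}$ and $z_{ij}\ge0$ for $i\le4$, $j\le2$. Let $S_\chi$ be the nonempty convex semialgebraic set of triples $(A,w,z)$ satisfying
$$|A_j(x)-w_{\chi(x)j}|\le1\ \ (j=1,2),\qquad \sum_{j=1}^2\varphi\big(z_{\chi(x)j},\,A_j(x)-w_{\chi(x)j}\big)\le1$$
for all $x\in X$. Add the eight constraints $e^{w_{ij}/(M+1)}\le z_{ij}$. Since $\varphi$ increases in $z$, the left side of (3) shows that this system is sound.

The system accepts $A\in K\cap U$ whenever $\chi$ gives distinct colours to its critical vertices. To see this, let $x_i$ be the critical vertex of colour $i$, or any vertex if there is none. Set $w_{ij}=A_j(x_i)$ and $z_{ij}=e^{w_{ij}/(M+1)}$. At a critical vertex $d=0$, so the sum equals $1-\delta_A(x)\le1$. At any other vertex $|d|\le2\rho(A)\le1$. By (3), the sum is then at most $1-\delta_A(x)+8\rho(A)^2/M\le1$.

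***Step 3 (Choosing the colourings).*** A random colouring is injective on a given four-element set with probability $3/32$. For $H=\lceil43\ln N\rceil$ we have $N^4(29/32)^H<1$. So there are $H$ colourings such that every set of at most four vertices is coloured injectively by one of them.

***Step 4 (Taking the convex hull).*** For each of these colourings, introduce $\mu_\chi\ge0$ and $(A^\chi,w^\chi,z^\chi)\in\mu_\chi S_\chi$, with $\sum_\chi\mu_\chi=1$. These conditions define a convex semialgebraic set. Impose
$$\big(w^\chi_{ij}/(M+1),\ \mu_\chi,\ z^\chi_{ij}\big)\in\mathcal C,$$
and let $\pi=\sum_\chi A^\chi$. The image of the feasible set is the convex hull of the $H$ sets of maps allowed in Step 2. It lies in $K$ and contains $K\cap U$. The cost is $8H$. ∎

## 7 Related Works

***Probability Bounds for Programs.*** Linear martingale synthesis through Farkas' lemma appears in [2, 3]. The canonical constraint and its elimination are from [1], which supplies the upper bounds in Theorems 1 and 2. Later work synthesizes exponential bounds for probabilistic recurrences [4] and geometric bounds on posterior distributions [5]. These papers give algorithms, whereas we bound the cost of all exact encodings in a class.

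***Robust Geometric Programming.*** A canonical constraint is a geometric programming constraint with polyhedral uncertainty. Hsiung, Kim and Boyd [6] asked whether robust geometric programs have tractable reformulations, and gave piecewise-linear approximations. Chassein and Goerigk [7] proved coNP-hardness for the posynomial form. Theorem 2 gives an unconditional obstruction to exact reformulation, already for two terms and box uncertainty. Programs that combine exponential and conic constraints are studied in [8].

***Extended Formulations.*** Our splittings adapt the slack factorizations of Yannakakis [9] and of Gouveia, Parrilo and Thomas [10]. For the correlation polytope, exponential lower bounds are known for linear constraints [11] and for semidefinite blocks of fixed size [12]. In our model, every polytope has cost zero.

Fawzi [13] and Saunderson [14] show that certain cones have no representation by finitely many small cones, and [14] covers exponential cones. The idea of using orthogonality to pin a factor to a ray, or to zero, appears in [12, 13]. Our sets do have representations, and we determine their least cost. Ye and Xie [15] prove lower bounds for approximating one exponential cone, which is a different question.

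***Other Techniques.*** The invariant $\omega\wedge(d\omega)^{k-1}$ belongs to the classical Pfaff–Darboux theory [17]. Using differential forms to expose the transcendence of exponentials follows the spirit of Ax [16]. Section 6 uses perfect hash families [20] and the perspective description of a convex hull [21].

## 8 Conclusion and Future Work

For canonical constraints with independent coefficients, vertex enumeration uses the fewest possible exponentials. This holds over all line-free polyhedra for exact plain encodings, and over all 0/1 polytopes for encodings with exponential cones. A polynomial-time replacement for ExpLinSyn must therefore approximate, adapt its constraints to the input, or use other primitives.

Two questions remain. Can exponential cones beat $kN$ for some polyhedron when exactness is required globally? And what is the exact count in the presence of sampling variables?

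## A Proofs of Section 4

### A.1 Proof of Lemma 1

The curve is analytic, so a relation holding at uncountably many points holds on all of $T$. Write it as $\sum_l g_l(t)\,u_k(t)^l=0$, where each $g_l$ is a polynomial in the functions $q_j,u_j$ with $j<k$.

The functions $e_1,\dots,e_{2k-2}$ are algebraically independent over $\mathbb R$, because each grows faster than every power of its predecessor. The $2k-2$ functions $q_j,u_j$ with $j<k$ generate the same field, so they are independent too. Hence some $g_l$ is a nonzero function. Every $g_l$ is analytic on $\mathbb R$.

The zero $t_*$ of $q_k$ is simple, so $u_k(t)\sim\ln(t-t_*)$ as $t\downarrow t_*$. Each nonzero term $g_lu_k^l$ is thus asymptotic to a nonzero multiple of $(t-t_*)^{m_l}\ln^l(t-t_*)$, for an integer $m_l\ge0$. Among the terms with least $m_l$, the one with largest $l$ dominates all other terms. So the sum is not identically zero, a contradiction. ∎

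### A.2 Proof of Lemma 2

(1) On a finite-dimensional space of functions, the largest absolute value over a suitable finite set of points is a norm. Since $0\le F_c^i\le f_{A^i}$ and $f_{A^i}\to f_A$, the splittings are bounded. The sets $P_c$ are closed, so a subsequence converges to a splitting of $A$. Each $\pi(\xi)$ with $\xi\in L$ has a splitting by the definition of $R_\xi$. Hence so does each limit of such maps.

(2) Fullness makes the linear map $z\mapsto Y_c\cdot z$ injective. Thus $P_c$ is the image of the closure of $\lambda_c(L)$. This closure lies in $\mathcal C$, and also in $\{z^{(2)}=1\}$ for a plain encoding.

(3) The numbers $F_0(x,t),\dots,F_r(x,t)$ are nonnegative, and their sum is $h_t(u(t))=0$. ∎

### A.3 Proof of Lemma 3

We may discard from $J$ the cones that are not $I$-full at $\sigma$. Suppose that $|J|\le k-1$.

***Absorbing the other cones.*** If $c$ is not $I$-full at $\sigma$, the functions $t\mapsto Y_c(\sigma,t)\cdot z$ on $I$, for $z\in\mathcal C$, form a convex cone of dimension at most two. Its closure is polyhedral and contains the restriction of $P_c$ to $\{\sigma\}\times I$. Let $P$ be the Minkowski sum of these closures and the restriction of $P_0$. Then $P$ is a semialgebraic set of nonnegative functions on $I$. Hence
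$$S'=\Big\{(u,(z_c)_{c\in J})\in\mathbb R^k\times\mathbb R^{3|J|}\ \Big|\ \big[t\mapsto h_t(u)-\textstyle\sum_{c\in J}Y_c(\sigma,t)\cdot z_c\big]\in P\Big\}$$
is semialgebraic.

For each $s$ in the hypothesis, Lemma 2 gives $z_c(s)\in\mathcal C$ with $(u(s),z(s))\in S'$ and $Y_c(\sigma,s)\cdot z_c(s)=0$. The affine function $h_s(u)-\sum_{c\in J}Y_c(\sigma,s)\cdot z_c$ is nonnegative on $S'$ and vanishes at this point. Therefore
$$(u(s),z(s))\text{ maximizes }\ q(s)\cdot u+\sum_{c\in J}Y_c(\sigma,s)\cdot z_c\ \text{ over }S'. \tag{4}$$

***Complementarity.*** Let $\psi(z)=\ln(z^{(3)}/z^{(2)})-z^{(1)}/z^{(2)}$. Every orthogonal pair $z\in\mathcal C$, $Y\in\mathcal C^*$ satisfies one of the following:

- **(a)** $z^{(2)},z^{(3)}>0$ and $Y=z^{(3)}Y^{(3)}\,\nabla\psi(z)$;
- **(b)** $z^{(2)}=0$ and $Y^{(1)}z^{(1)}=Y^{(3)}z^{(3)}=0$.

If $z^{(2)}=0$, this is (E1). Otherwise $\mathcal C$ is locally $\{\psi\ge0\}$, and $z$ minimizes the linear function $Y$ on it. So $Y$ is a multiple of $\nabla\psi(z)$, and the third coordinate identifies the factor. Both conditions are semialgebraic, since $\nabla\psi$ is rational.

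By the pigeonhole principle, we can assign one of the two cases to each $c\in J$ so that the assignment is correct for uncountably many $s$.

***Leaving the curve.*** Let $Z$ be the set of all tuples $(q,u,(z_c,Y_c)_{c\in J})$ such that

- $\sum_jq_j=1$;
- $(u,z)$ lies in $S'$ and maximizes $q\cdot u'+\sum_cY_c\cdot z'_c$ over $(u',z')\in S'$;
- each pair $(z_c,Y_c)$ satisfies its assigned case.

We do not require $q_j=e^{u_j}$ or $z_c\in\mathcal C$. By Fact 2, $Z$ is semialgebraic. By (4), its projection to $(q_1,\dots,q_{k-1},u)\in\mathbb R^{2k-1}$ contains uncountably many points of the test curve. By Lemma 1 and Fact 2, this projection has nonempty interior.

Write $Z$ as a finite union of smooth submanifolds. By Sard's theorem, the projection is a submersion at some point of one of them, say $\mathcal M$.

***The contradiction.*** Fix a point of $\mathcal M$ and freeze its coordinates $q,Y$. The function $q\cdot u'+\sum_cY_c\cdot z_c'$ on $\mathcal M$ is maximal at this point, so its differential vanishes there. Hence, as forms on $\mathcal M$,
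$$\omega:=\sum_jq_j\,du_j=-\sum_{c\in J}Y_c\cdot dz_c .$$
In case (b) we have $Y_c\cdot dz_c=0$. Indeed, $z_c^{(2)}$ vanishes identically, and for $i=1,3$ the coordinate $z_c^{(i)}$ vanishes near any point where $Y_c^{(i)}\neq0$. In case (a), $Y_c\cdot dz_c$ is a smooth multiple of $d\psi_c$, where $\psi_c=\psi(z_c)$.

Thus $\omega=\sum\mu_c\,d\psi_c$ for smooth functions $\mu_c$, with at most $k-1$ summands, and $d\omega=\sum d\mu_c\wedge d\psi_c$. Each term of $\omega\wedge(d\omega)^{k-1}$ contains $k$ factors of the form $d\psi_c$, two of which coincide. So this form vanishes on $\mathcal M$.

On the other hand, $\omega$ is the pullback of the form $\omega_0=du_k+\sum_{j<k}q_j\,d(u_j-u_k)$ on $\mathbb R^{2k-1}$, and
$$\omega_0\wedge(d\omega_0)^{k-1}=(k-1)!\;du_k\wedge\bigwedge_{j<k}\big(dq_j\wedge du_j\big)$$
is a volume form. Its pullback is nonzero wherever the projection is a submersion. This is a contradiction. ∎

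## B Proofs of Section 5

### B.1 Proof of Lemma 4

Vertices of a polyhedron are exposed. So there are affine functions $a,b\ge0$ on $\Psi$ such that, within $\Psi$, $a$ vanishes only at $\sigma$ and $b$ only at $\tau$. Scale them so that $a(\tau)=b(\sigma)=1$. For $t>s$, define
$$A_k(v)=u_k(t)-a(v)\big(u_k(t)-u_k(s)\big),\qquad A_j(v)=u_j(s)-b(v)\big(u_j(s)-u_j(t)\big)\quad(j<k).$$
Then $A(\sigma)=u(t)$ and $A(\tau)=u(s)$. The bracketed differences are positive, so every coordinate of $A$ is bounded above on $\Psi$. This gives the recession condition of Proposition 1.

At any other vertex $x$, both $a(x)$ and $b(x)$ are positive. As $t\to\infty$, we get $A_j(x)\to-\infty$ for $j<k$, and $A_k(x)\to a(x)u_k(s)<0$. So $A(x)\in E$ for large $t$. There are finitely many vertices, and Proposition 1 completes the proof. ∎

## C Proofs of Section 6

### C.1 Proof of Lemma 5

A constant map in $K$ has no vertex with $\delta_A(x)<0$. So if the lemma fails, there are nonconstant maps $A^i\in K$ converging to the constant map $\bar u$, and five fixed vertices at which $\delta_{A^i}(x)/\rho_i^2\to0$. Here $\rho_i=\rho(A^i)\to0$. Pass to a subsequence along which $\alpha_j^i/\rho_i\to\gamma_j$. Then $\max_j\|\gamma_j\|_2=1$.

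Put $m^i_j=e^{A^i_j(0)}$, which tends to $e^{\bar u_j}$. Taylor expansion gives
$$\frac{\delta_{A^i}(x)}{\rho_i^2}=g_i(x)-Q(x)+o(1),$$
where
$$g_i(v)=\frac{1-\sum_jm_j^i(1+\alpha_j^i\cdot v)}{\rho_i^2},\qquad Q(v)=\frac12\sum_je^{\bar u_j}(\gamma_j\cdot v)^2.$$
The affine functions $g_i$ therefore converge to $Q$ at the five vertices. Any three of these are affinely independent, so $g_i$ converges to an affine function $g$.

In particular, the gradients of the $g_i$ are bounded, so $\sum_jm^i_j\alpha^i_j=O(\rho_i^2)$. Hence $e^{\bar u_1}\gamma_1+e^{\bar u_2}\gamma_2=0$, and the quadratic form $Q$ has rank exactly one.

The polynomial $Q-g$ vanishes at five points of the unit circle. By Bézout's theorem, it is a scalar multiple of $\|v\|_2^2-1$. Its quadratic part then has rank zero or two, a contradiction. ∎
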